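# A Short Proof that Discrete-time Nash Dynamics Selects Local Nash Equilibria in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for zero-sum games can be attracted to stationary points at which a player still has a profitable local deviation. Gupta et al. (2024) proposed Discrete-time Nash Dynamics (DND), a second-order iteration designed so that its stable fixed points are exactly the strict local Nash equilibria. We give a short, self-contained proof of their theorem that needs one derivative fewer. It rests on a dichotomy: at a critical point, the linearized update is a symmetric matrix whose norm is below one if the point is Nash and above one if it is not. The local linear rate follows in one line. Local avoidance of non-Nash points follows from one matrix identity and Fubini's theorem, with no invariant manifold theory. The printed statements need corrections to a sign, to the rate constant and to the admissible step sizes. We show by example that each correction is necessary.

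## 1 Introduction

We study the unconstrained two-player game

$$\text{Player 1: }\min_{x\in\mathbb R^n} f(x,y),\qquad\qquad \text{Player 2: }\max_{y\in\mathbb R^m} f(x,y), \tag{Game 1}$$

with no convexity or concavity imposed on $f$. Gradient descent-ascent (GDA) can have stable fixed points that are not local Nash equilibria of this game, and Gupta et al. (2024) introduced DND to remove them.

Their main theorem says that DND has the same fixed points as GDA, that its Jacobian has real spectrum at each of them, and that the stable ones are exactly the strict local Nash equilibria. A companion theorem says that a convergent run from a random start almost surely ends at such an equilibrium, at a linear rate. Their argument has three separate parts: an eigenvalue analysis of each implication for each player, an integral Taylor expansion for the rate, and an appeal to dynamical systems theory for avoidance.

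This paper derives all of these conclusions from one lemma. Our contributions are as follows.

1. We prove the main theorem from one limit and two spectral bounds (Theorem 1). The preconditioner is never differentiated, so $f\in\mathcal C^2$ suffices in place of $f\in\mathcal C^3$.
2. We read the sharp linear rate off the same lemma, with no second expansion and no Lipschitz assumption (Theorem 2, part 1).
3. We prove almost sure avoidance of non-Nash points without constructing or citing a stable manifold (Theorem 2, part 2).

**Corrections to the statements.** The theorems cannot be proved exactly as printed. We make three changes, each justified by a counterexample in Section 6.

- The shift $b_y$ applied to the second player must be positive. The printed condition is $b_y<-1/2$.
- The rate constant must account for the shifts.
- The almost sure statement must exclude a countable set of step sizes.

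We also state the regularity of the regularizer, which the original theorems leave implicit. The regularizer constructed by Gupta et al. has this regularity (Appendix B).

## 2 Related Work

**Dynamics that select Nash equilibria.** Adolphs et al. (2019) and Mazumdar et al. (2019) gave earlier methods of this kind. Cancelling the antisymmetric part of the game Jacobian is the idea of Mazumdar et al. The DND update and the formula for its Jacobian are due to Gupta et al. (2024), whose revised version we follow. We know of no other proof of their theorem. The fact that a preconditioner need only be continuous at a zero of the vector field is classical (Ortega and Rheinboldt, 1970, Section 10.2).

**Avoidance of unstable fixed points.** The standard proof uses the center-stable manifold theorem (Lee et al., 2019). For varying step sizes, Muşat and Boumal (2026) construct center-stable sets by a graph transform. Their result also covers vanishing steps, which we do not treat.

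We only need to compare two orbits. Quadratic forms that grow along the difference of two orbits appear in Lewowicz (1980) and Zgliczyński (2009), and Jin et al. (2017) compare two orbits to bound the volume trapped near a saddle. For DND, symmetry makes a suitable form explicit. Our passage from local to global avoidance follows Muşat and Boumal (2025). They show that almost every step size pulls null sets back to null sets, and that an exceptional one can collapse an open set onto a saddle.

## 3 Preliminaries

Write $z=(x,y)\in\mathbb R^d$, where $d=n+m$. Vector norms are Euclidean, matrix norms are spectral, and "null" refers to Lebesgue measure.

### 3.1 Game-theoretic Concepts

**Definition 1 (Strict local Nash equilibrium).** A point $(x^*,y^*)$ is a strict local Nash equilibrium if $x^*$ is a strict local minimizer of $f(\cdot,y^*)$ and $y^*$ is a strict local maximizer of $f(x^*,\cdot)$.

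Set

$$\omega=\begin{bmatrix}\nabla_x f\\-\nabla_y f\end{bmatrix},\qquad J=\nabla\omega,\qquad H=J+J^\top=\begin{bmatrix}2\nabla^2_{xx}f&0\\0&-2\nabla^2_{yy}f\end{bmatrix}.$$

A *critical point* is a zero of $\omega$. Every strict local Nash equilibrium is critical. By the second derivative test, $H\succeq0$ is necessary and $H\succ0$ is sufficient for a critical point to be such an equilibrium. Hence, at a critical point $z^*$ where $H$ is invertible,

$$z^*\text{ is a strict local Nash equilibrium}\iff H(z^*)\succ0. \tag{1}$$

### 3.2 Dynamical Systems Concepts

**Definition 2 (LASE).** A fixed point of a map is a locally asymptotically stable equilibrium (LASE) if the map is differentiable there and its Jacobian has spectral radius less than one.

The fixed points of the GDA map $z\mapsto z-\gamma\omega(z)$, with $\gamma>0$, are the critical points.

## 4 The Method and the Main Result

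Proofs are collected in Appendix A. We use the three assumptions of Gupta et al., with the first weakened.

**Assumption 1.** $f\in\mathcal C^2$.

**Assumption 2.** $J$ and $H$ are invertible at every critical point.

**Assumption 3.** $J(z)^\top\omega(z)=0$ only if $\omega(z)=0$.

**The dynamics.** Fix $b_x,b_y\ge 1/2$. Shift each diagonal block of $H$ when that block is positive definite, and leave it unchanged otherwise:

$$P=H+\beta,\qquad \beta=\begin{bmatrix}b_x\mathbf 1_{\{\nabla^2_{xx}f\succ0\}}I&0\\0&b_y\mathbf 1_{\{\nabla^2_{yy}f\prec0\}}I\end{bmatrix}.$$

DND is the iteration $z_{k+1}=g_{\alpha_k}(z_k)$, where

$$g_\alpha(z)=z-\alpha v(z),\qquad v=M^{-1}J^\top\omega,\qquad M=J^\top JP+E. \tag{2}$$

The regularizer $E$ is any matrix function that makes $M$ invertible everywhere, and that vanishes and is continuous at each critical point.

**Lemma 1 (Dichotomy).** *Let Assumptions 1 and 2 hold, let $z^*$ be critical, and let $\alpha\in(0,1]$. Then*

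$$v(z^*+e)=P(z^*)^{-1}e+o(\|e\|). \tag{3}$$

*Thus $\nabla g_\alpha(z^*)$ is the symmetric matrix $G=I-\alpha P(z^*)^{-1}$. Moreover, $\|G\|<1$ if $z^*$ is a strict local Nash equilibrium, and $\|G\|>1$ otherwise.*

The main theorem is an immediate consequence.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha\in(0,1]$.*

1. *DND and GDA have the same fixed points.*
2. *A point is a LASE of DND if and only if it is a strict local Nash equilibrium of Game 1.*
3. *At every fixed point, all eigenvalues of $\nabla g_\alpha$ are real.*

**Remark 1 (Other shifts).** The bound on $b_x,b_y$ is used only to show $\|G\|<1$ at Nash points. The rest of Theorem 1 therefore holds for any real shifts for which (2) is defined, including the printed ones. Since $|1-\alpha/p|<1$ is equivalent to $p>\alpha/2$, a Nash point is then a LASE exactly when $P(z^*)\succ(\alpha/2)I$.

**Remark 2 (Continuous time).** With $b_x=b_y=0$, the equation $\dot z=-v(z)$ is the continuous-time system of Gupta et al. Equation (3) gives $\nabla v(z^*)=H(z^*)^{-1}$. This matrix is symmetric, and by (1) it is positive definite exactly at strict local Nash equilibria. This proves their continuous-time theorem as well.

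## 5 Convergence in Nonconvex-Nonconcave Games

The first case of the dichotomy gives the rate, and the second gives avoidance. For avoidance we return to the original smoothness of $f$ and ask that $E$ be piecewise smooth.

**Assumption 4.** $f\in\mathcal C^3$, and $E$ is $\mathcal C^1$ near each critical point. There are finitely many $\mathcal C^1$ matrix functions $E_1,\dots,E_N$ on $\mathbb R^d$ such that $E(z)\in\{E_1(z),\dots,E_N(z)\}$ for every $z$.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix step sizes $\alpha_k\in(0,1]$ with $\alpha_k\to\alpha>0$.*

1. *If DND converges to a strict local Nash equilibrium $z^*$, then*
$$\|z_{k+1}-z^*\|\le(\rho+o(1))\,\|z_k-z^*\|,\qquad \rho=\|I-\alpha P(z^*)^{-1}\|<1 .$$
2. *Let Assumption 4 also hold. There is a countable set $\mathcal A$, depending only on $v$, with the following property. If no $\alpha_k$ lies in $\mathcal A$, then the initial points from which DND converges to anything other than a strict local Nash equilibrium form a null set.*

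In part 2, convergence to a non-Nash point thus has probability zero whenever $z_0$ is drawn from a density. The constant in part 1 is sharp: for quadratic $f$ and $E=0$, the map $g_\alpha$ is affine with linear part $G$.

Part 2 uses two elementary lemmas. The first replaces the stable manifold theorem.

**Lemma 2 (Trapped orbits).** *For every symmetric $G$ with $\|G\|>1$, there is $\eta>0$ with the following property. Let $h_0,h_1,\dots$ be $\mathcal C^1$ near a closed ball $\mathcal B$, with $\|\nabla h_k-G\|\le\eta$ on $\mathcal B$. Then the set $W$ of points $z_0\in\mathcal B$ whose orbit $z_{k+1}=h_k(z_k)$ stays in $\mathcal B$ is null.*

**Lemma 3 (Preimages).** *Let $w:U\to\mathbb R^d$ be $\mathcal C^1$ on an open set $U\subseteq\mathbb R^d$. For all but countably many $\alpha$, every null set has a null preimage under $z\mapsto z-\alpha w(z)$.*

## 6 Examples

We now check that our departures from the printed statements are needed.

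### 6.1 Quadratic Games

For $f=(x^2-cy^2)/2$ with $c>0$, the origin is a strict local Nash equilibrium. With $E=0$,

$$g_\alpha(x,y)=\left(\Big(1-\frac{\alpha}{2+b_x}\Big)x,\ \Big(1-\frac{\alpha}{2c+b_y}\Big)y\right).$$

**Can $b_y$ be negative?** No. Given $b_y<0$, choose $0<2c<-b_y$. The second multiplier then exceeds one for every $\alpha>0$, so the equilibrium is unstable.

**Does the printed rate constant hold?** No. That constant is

$$\max\Big\{1-\frac{\alpha}{2\lambda_x},\ 1+\frac{\alpha}{2\lambda_y}\Big\},\qquad \lambda_x=\lambda_{\min}(\nabla^2_{xx}f),\quad \lambda_y=\lambda_{\max}(\nabla^2_{yy}f).$$

For $c=\alpha=b_x=1$ and $b_y=\pm1$, it equals $1/2$. The true error ratio tends to $2/3$ whenever $x_0\neq0$. The original derivation sets $\beta=0$ near the equilibrium, where both shifts are in fact active.

**Can $E$ be discontinuous at a critical point?** No. Take instead $f=(x^2+y^2)/2$. Set $E(0)=0$ and choose $E$ elsewhere so that $M=I$. Then $g_\alpha(z)=(1-\alpha)z$, so the non-Nash origin is a LASE.

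### 6.2 A Game with Nash and Non-Nash Critical Points

**Can the exceptional step sizes be removed?** Not for the general regularizers that the theorem allows. Consider

$$f(x,y)=-(10+\tanh y)\cos x-2\log\cosh y. \tag{4}$$

This game satisfies Assumptions 1–3. It also meets the further hypotheses of the original rate theorem: $f$ is $\mathcal C^3$, both $\omega$ and $J$ are Lipschitz, and a strict local Nash equilibrium exists. Yet for each $\alpha\in(0,1]$, some regularizer satisfying Assumption 4 makes $g_\alpha$ send a whole disc to a non-Nash fixed point. Appendix C gives the verification.

## 7 Conclusion and Future Work

The stability, rate and avoidance properties of DND all follow from whether one symmetric matrix has norm below or above one. We have not treated the accelerated and constrained variants of Gupta et al. We also leave open whether exceptional step sizes can cause convergence to non-Nash points, with positive probability, for their particular Gershgorin regularizer.

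## Appendix A. Proofs

### A.1 Proof of Lemma 1

Matrices without an argument are evaluated at $z^*$. The blocks of $H$ are nonsingular, so their signatures, and hence $\beta$, are constant near $z^*$. Thus $M(z)$ is continuous at $z^*$, with invertible value $J^\top JP$. It follows that

$$v(z^*+e)=\big((J^\top JP)^{-1}J^\top+o(1)\big)\big(Je+o(\|e\|)\big)=P^{-1}e+o(\|e\|).$$

Now apply (1). If $H\succ0$, then $P\succ\frac12I$, so $0\prec\alpha P^{-1}\prec2I$ and $\|G\|<1$. Otherwise, some block of $H$ has an eigenvalue $p<0$. That block is not shifted, so $G$ has the eigenvalue $1-\alpha/p>1$. ∎

### A.2 Proof of Theorem 1

Invertibility of $M$ and Assumption 3 give $v=0\iff J^\top\omega=0\iff\omega=0$, which is part 1. In particular, both LASE points and Nash points are critical. Parts 2 and 3 now follow from Lemma 1, since a symmetric matrix has real eigenvalues and its spectral radius equals its norm. ∎

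### A.3 Proof of Lemma 2

Choose $\kappa\in(1,\|G\|^2)$ that is not an eigenvalue of $G^2$, and put $S=G^2-\kappa I$. Then

$$GSG-\kappa S=S^2\succ0 .$$

By continuity, there is $\eta>0$ such that $B^\top SB\succeq\kappa S$ whenever $\|B-G\|\le\eta$.

The difference $\delta_k$ of two orbits that stay in $\mathcal B$ satisfies $\delta_{k+1}=B_k\delta_k$, where $B_k$ is the average of $\nabla h_k$ over the segment joining the two points. Since $\|B_k-G\|\le\eta$,

$$\delta_k^\top S\delta_k\ge\kappa^k\,\delta_0^\top S\delta_0 .$$

The left side is bounded, so $\delta_0^\top S\delta_0\le0$.

But $S$ has an eigenvector $u$ with eigenvalue $\|G\|^2-\kappa>0$. Hence $W$ meets each line parallel to $u$ in at most one point. The set $W$ is closed, because $\mathcal B$ is closed and the $h_k$ are continuous. By Fubini's theorem, $W$ is null. ∎

### A.4 Proof of Lemma 3

Let $C_\alpha=\{z\in U:\det(I-\alpha\nabla w(z))=0\}$. For fixed $z$, this determinant is a nonzero polynomial in $\alpha$ of degree at most $d$. So each point lies in at most $d$ of the sets $C_\alpha$. For each integer $R\ge1$, only finitely many of them can therefore meet the ball $\{\|z\|\le R\}$ in measure greater than $1/R$. Thus $C_\alpha$ is null for all but countably many $\alpha$.

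For such an $\alpha$, the inverse function theorem covers $U\setminus C_\alpha$ by countably many open sets on which $z\mapsto z-\alpha w(z)$ has a $\mathcal C^1$ inverse. These inverses are locally Lipschitz, so they send null sets to null sets. ∎

### A.5 Proof of Theorem 2

*Part 1.* By (3) and $\alpha_k\to\alpha$, we have $z_{k+1}-z^*=G(z_k-z^*)+o(\|z_k-z^*\|)$. Lemma 1 gives $\rho=\|G\|<1$.

*Part 2.* The matrix $\beta$ takes at most four values. By Assumption 4, $M$ therefore agrees at each point with one of finitely many $\mathcal C^1$ functions $M_j$. Apply Lemma 3 to each $w_j=M_j^{-1}J^\top\omega$ on the open set $\{\det M_j\ne0\}$, and let $\mathcal A$ be the union of the exceptional sets. A preimage under $g_{\alpha_k}$ lies in the union of the preimages under the maps $z\mapsto z-\alpha_kw_j(z)$. Hence each $g_{\alpha_k}$ pulls null sets back to null sets.

Suppose $z_k\to z^*$. Since $M$ is locally bounded and $\alpha>0$,

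$$J(z_k)^\top\omega(z_k)=M(z_k)(z_k-z_{k+1})/\alpha_k\to0 .$$

So $z^*$ is critical, by Assumption 3. Critical points are isolated by Assumption 2, so there are countably many. It suffices to treat one non-Nash critical point $z^*$.

At this point $\|G\|>1$ by Lemma 1. Let $\eta$ be given by Lemma 2. Near $z^*$, the matrix $\beta$ is constant and $v$ is $\mathcal C^1$. Hence there are a closed ball $\mathcal B$ centered at $z^*$ and an index $K$ such that $\|\nabla g_{\alpha_k}-G\|\le\eta$ on $\mathcal B$ for all $k\ge K$.

For each $l\ge K$, Lemma 2 shows that the points whose orbit, started at time $l$, stays in $\mathcal B$ form a null set $W_l$. An orbit converging to $z^*$ has $z_l\in W_l$ for some $l\ge K$. Its initial point therefore lies in the null set

$$\bigcup_{l\ge K}\big(g_{\alpha_{l-1}}\circ\dots\circ g_{\alpha_0}\big)^{-1}(W_l).\qquad∎$$

## Appendix B. The Gershgorin Regularizer

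Put $A=J^\top JP$ and $R_i=\sum_{j\ne i}|A_{ij}|$. For constants $\delta_0,\lambda_0>0$, Gupta et al. take $E$ to be diagonal, with

$$E_{ii}=\mathbf 1_{\{A_{ii}<R_i,\ \|\omega\|>\delta_0\}}\,(R_i-A_{ii}+\lambda_0).$$

This vanishes near every critical point. Once we fix the value of $\beta$, the indicators and the signs of the $A_{ij}$, it is a polynomial in the entries of $J$. There are finitely many such choices, so Assumption 4 holds whenever $f\in\mathcal C^3$. Invertibility of $M$ remains part of the definition of DND, as in the original.

## Appendix C. Details for Section 6.2

Write $t=\tanh y$, $s=1-t^2$ and $u=s\cos x+2t$, so that $0<s\le1$ and $|u|\le2$. For the game (4),

$$\omega=\big((10+t)\sin x,\ u\big).$$

All derivatives of $\omega$ are polynomials in $t$, $\sin x$ and $\cos x$. They are bounded, so $\omega$ and $J$ are Lipschitz.

**Assumption 2.** The critical points are given by $x=j\pi$ and $t=(-1)^j(1-\sqrt2)$, for $j\in\mathbb Z$. At these points,

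$$f_{xx}=(-1)^j(10+t),\qquad f_{xy}=0,\qquad f_{yy}=-2s(1-t\cos x)<0.$$

So Assumption 2 holds, and the point is Nash exactly when $j$ is even.

**Assumption 3.** We have $J^\top\omega=\nabla\ell$ for $\ell=\frac12\|\omega\|^2$, and

$$\ell_x=\sin x\,\big[(10+t)^2\cos x-su\big],\qquad \ell_y=s\big[(10+t)\sin^2x+2u(1-t\cos x)\big].$$

Suppose both vanish. If $\sin x\ne0$, then $\ell_x=0$ gives $|\cos x|\le2/81$. But then

$$(10+t)\sin^2x>8\ge|2u(1-t\cos x)|,$$

which contradicts $\ell_y=0$. So $\sin x=0$, and $\ell_y=0$ forces $u=0$. Thus $\omega=0$.

**The regularizer.** Let $\bar z$ be the critical point with $x=\pi$, and let $D$ be a closed disc containing no critical point. Identify $\mathbb R^2$ with $\mathbb C$. On $D$, let $M(z)$ be the real $2\times2$ matrix of multiplication by the nonzero complex number

$$\alpha\,\nabla\ell(z)/(z-\bar z).$$

Let $M=J^\top JP$ on neighborhoods of the critical points that miss $D$ and are small enough for this matrix to be invertible. Let $M=I$ elsewhere, and set $E=M-J^\top JP$.

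The formula on $D$ extends smoothly to the plane by a cutoff, so Assumption 4 holds. On $D$ we have $v(z)=(z-\bar z)/\alpha$, and therefore $g_\alpha(D)=\{\bar z\}$.
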